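\documentclass[12pt]{article}
\usepackage[round]{natbib}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage[titletoc,title]{appendix}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}

\title{\bf A short coverage proof for prediction intervals for the individual treatment effect}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{krpl} combine two level $1-\alpha$ prediction intervals, one for each treatment arm, and shrink the result by a factor $\sqrt2$. They show that, for a consistent learning algorithm and Gaussian errors with equal variances and non-negative covariance, this interval covers the individual treatment effect with asymptotic probability at least $1-\alpha$. We prove this theorem with a single chain of inequalities. The argument also gives a finite-sample bound, in which the learning algorithm enters only through its error in estimating the expected treatment effect.
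\end{abstract}

\section{Introduction}

A randomized clinical trial reveals each patient's outcome under treatment or under control, but never both. The difference of these two potential outcomes, the individual treatment effect \citep{rubin}, is therefore missing from the data, although it is what matters for that patient's care. The conformal method \citep{vovk} supplies a prediction interval for each potential outcome, and the question is how to combine the two.

The simplest answer is to take all differences of a point of one interval and a point of the other. By the union bound, two intervals at level $1-\alpha/2$ then give an interval at level $1-\alpha$ \citep{krpl,lei,zhang}. Theorem 3 of \citet{krpl}, the principal result of that paper, gives a much shorter interval in a Gaussian model. Asymptotically, level $1-\alpha$ in each arm is enough, and the combined interval may even be shrunk by a factor $\sqrt2$.

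The original proof is the only one we know of. Later work addresses related but different statements. \citet{cwz} and \citet{bodik} use information on the correlation of the potential outcomes to construct intervals. The latter bound the coverage conditional on the covariates, in terms of the two regression errors and of how far the conditional coverage in each arm is from its nominal level. \citet{tao} calibrate an interval on randomly paired residuals, assuming errors that are independent of each other and of the covariates. The theorem considered here allows heteroskedasticity and requires the two intervals to be valid only on average over the covariates.

The original proof rests on the concavity of the normal distribution function on $[0,\infty)$. This requires the signed distances to all four interval endpoints to be non-negative, which holds when they are measured from the fitted values but can fail when they are measured from the true means. The proof therefore moves from the true means to the fitted values, applies concavity, and moves back. Each move is controlled by a second lemma, conditionally on an event on which the fit is uniformly accurate.

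We avoid this round trip by using an inequality with no sign restriction: the classical lower bound on the total error of a test between two normal means (\citealp{np}; see also \citealp[Chapter 2]{tsybakov}). Its proof is one line and is included. All distances can then be measured from the true means, and the estimation error enters once, through the triangle inequality. From \citet{krpl} we retain the conditioning on the data and the covariates, the comparison of variances, and the pairing of the upper tail in one arm with the lower tail in the other.

Section \ref{sec_results} fixes the notation and states the results. Theorem \ref{th_asym} is the theorem of \citet{krpl}, and Theorem \ref{th_finite} is the finite-sample bound behind it. Section \ref{sec_examples} shows that a non-degeneracy condition implicit in the original cannot be dropped, and that a companion statement in that paper does not hold. Section \ref{sec_discussion} contains a discussion, and the two theorems are proved in the appendix.

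\section{Coverage of the individual treatment effect} \label{sec_results}

\subsection{Notation and definitions}

A patient has covariates $X\in\mathbb R^d$, a treatment indicator $T\in\{-1,1\}$ with $0<\PP(T=1)<1$, and potential outcomes
\[
  Y_t=f(X,t)+e_t,\qquad \EE(e_t\mid X)=0,\qquad t\in\{-1,1\}.
\]
The distribution of the errors may depend on $X$. The observed outcome is $Y=Y_T$, and the individual treatment effect is $\tau=Y_1-Y_{-1}$. The dataset $D_n$ consists of $n$ i.i.d.\ copies of $(X,Y,T)$. The patient is new and the treatment is randomized, that is, $D_n$, $T$ and $(X,e_1,e_{-1})$ are independent. We fix $\alpha\in(0,1)$ and take all procedures to be measurable.

\begin{definition} \label{def_cons}
A prediction procedure computes from $D_n$ an estimate $f_{D_n}$ of $f$. It is \emph{consistent} if, for every compact $K\subset\mathbb R^d$, the supremum of $|f_{D_n}-f|$ over $K\times\{-1,1\}$ tends to $0$ in probability.
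\end{definition}

\begin{definition} \label{def_pi}
A \emph{$T$-conditional prediction-interval procedure at level $1-\alpha$} computes from $D_n$ real functions $l_{D_n}\le u_{D_n}$ on $\mathbb R^d\times\{-1,1\}$ such that, for all $n$ and $t$,
\[
  \PP\bigl(l_{D_n}(X,T)\le Y\le u_{D_n}(X,T)\mid T=t\bigr)\ge1-\alpha .
\]
\end{definition}

We write $f_t,\hat f_t,l_t,u_t$ for the values of $f,f_{D_n},l_{D_n},u_{D_n}$ at $(X,t)$. By the independence of $T$, the requirement in Definition \ref{def_pi} reads
\begin{equation} \label{eq_arms}
  \PP(Y_t\notin[l_t,u_t])\le\alpha,\qquad t\in\{-1,1\}.
\end{equation}
The expected effect, its estimate and the difference of the two intervals are
\[
  \Delta=f_1-f_{-1},\qquad \hat\Delta=\hat f_1-\hat f_{-1},\qquad [L,U]=[\,l_1-u_{-1},\ u_1-l_{-1}\,].
\]
Shrinking $[L,U]$ towards $\hat\Delta$ with ratio $\lambda\in(0,1]$ gives
\[
  \Gamma_n^\lambda=\bigl[\,\hat\Delta+\lambda(L-\hat\Delta),\ \hat\Delta+\lambda(U-\hat\Delta)\,\bigr].
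\]
The same interval results if each $[l_t,u_t]$ is first shrunk towards $\hat f_t$ and the difference is taken afterwards. For $\lambda=1/\sqrt2$ it is thus the interval of \citet{krpl}.

\subsection{Theoretical results}

\begin{theorem}[{\citealp[Theorem 3]{krpl}}] \label{th_asym}
Let $f_{D_n}$ be consistent, and let $(l_{D_n},u_{D_n})$ be a $T$-conditional prediction-interval procedure at level $1-\alpha$ with
\begin{equation} \label{eq_contains}
  \PP(l_T\le\hat f_T\le u_T)=1 .
\end{equation}
Suppose that, given $X$, the pair $(e_1,e_{-1})$ has a non-degenerate bivariate normal distribution with equal variances and non-negative covariance. Then
\[
  \liminf_{n\to\infty}\PP\bigl(\tau\in\Gamma_n^{1/\sqrt2}\bigr)\ge1-\alpha .
\]
\end{theorem}

Two conventions of the original are made explicit here. We write $\liminf$, because the limit need not exist. We also spell out that the normal distribution is non-degenerate. The last step of the original proof uses this, since it needs $e_1-e_{-1}$ to have no atom at $0$, and Example \ref{ex_degenerate} shows that the statement is false otherwise.

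Theorem \ref{th_asym} follows by letting $n\to\infty$ in the next result, which does not assume consistency.

\begin{theorem} \label{th_finite}
Suppose that \eqref{eq_arms} holds and that $L\le\hat\Delta\le U$ almost surely. Given $X$, let $(e_1,e_{-1})$ be bivariate normal, let $e_1$ and $e_{-1}$ have the same standard deviation $\sigma=\sigma(X)$, and let $\nu=\nu(X)$ be the standard deviation of $e_1-e_{-1}$. If $\lambda\in(0,1]$ and $0<\nu\le2\lambda\sigma$ almost surely, then for every $n$
\[
  \PP(\tau\notin\Gamma_n^\lambda)\ \le\ \alpha+\EE\min\Bigl\{1,\ \frac{2|\hat\Delta-\Delta|}{\nu}\Bigr\}.
\]
\end{theorem}

The inequality $\nu\le2\sigma$ always holds. The case $\lambda=1$ therefore also proves the remark of \citet{krpl} that negatively correlated errors are allowed if the interval is not shrunk.

\section{Two counterexamples} \label{sec_examples}

Neither example is needed for the proofs. In both, $X$ is uniform on $[0,1]$, $f=0$, and the errors are independent of $X$. Here and below, $\varphi$ is the standard normal density and $Q(x)=\int_x^\infty\varphi(z)\,dz$.

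\begin{example}[Degenerate errors] \label{ex_degenerate}
Let $\alpha=0.1$, let $e_1=e_{-1}$ be standard normal, and let $\hat f_t=t/(10n)$. If $X>0.18$, let both intervals be $[-4,4]$. If $X\le0.18$, let
\[
  [l_1,u_1]=[\hat f_1,4],\qquad [l_{-1},u_{-1}]=[-4,\hat f_{-1}].
\]
Each interval misses its outcome with probability at most
\[
  0.18\,Q(-0.1)+2Q(4)<0.18\cdot0.54+0.001<0.1 .
\]
So all hypotheses of Theorem \ref{th_asym} hold except non-degeneracy. If $X\le0.18$, the lower endpoint of $\Gamma_n^{1/\sqrt2}$ is $\hat\Delta>0$, whereas $\tau=0$. The coverage is thus at most $0.82$ for every $n$.
\end{example}

\citet{krpl} state two further results on the coverage of $\tau$, both for the interval $[L,U]$. Their Theorem 1 is the union bound
\[
  \PP(\tau\notin[L,U])\le\PP(Y_1\notin[l_1,u_1])+\PP(Y_{-1}\notin[l_{-1},u_{-1}]).
\]
Their Theorem 2 asserts that, if the errors are independent given $X$, any $T$-conditional procedure at level $\sqrt{1-\alpha}$ gives $\PP(\tau\in[L,U])\ge1-\alpha$. Its proof applies Jensen's inequality to $(p,q)\mapsto pq$, which is not convex, and the assertion fails in this generality.

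\begin{example}[The level $\sqrt{1-\alpha}$]
Let $\alpha=0.19$, and let $e_1,e_{-1}$ be independent and uniform on $[-1,1]$. Put $[l_1,u_1]=[5,7]$ if $X<0.1$, put $[l_{-1},u_{-1}]=[5,7]$ if $X>0.9$, and put $[l_t,u_t]=[-1,1]$ in all other cases. Each arm has coverage $0.9=\sqrt{1-\alpha}$. The interval $[L,U]$ is $[4,8]$ if $X<0.1$, is $[-8,-4]$ if $X>0.9$, and is $[-2,2]$ otherwise. As $|\tau|\le2$, its coverage is $0.8<1-\alpha$.
\end{example}

\section{Discussion} \label{sec_discussion}

The short proof shows how little is required of the learning algorithm. Asymptotic coverage needs only $\hat\Delta-\Delta\to0$ in probability at the new patient's covariates. Uniform convergence is unnecessary, and a bias common to both arms does no harm to the coverage. If $\nu$ is bounded away from $0$, the loss of coverage is at most of the order $\EE|\hat\Delta-\Delta|$.

Normality is also used sparingly. We need only that, given $X$, the variables $e_1/\sigma$, $e_{-1}/\sigma$ and $(e_1-e_{-1})/\nu$ share a symmetric density that is non-increasing on $[0,\infty)$ and bounded by $1/2$. Theorem \ref{th_finite} therefore holds for bivariate Student errors as well, with $\sigma$ and $\nu$ read as scale parameters. It does not cover independent Laplace errors, whose difference is not Laplace distributed.

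\begin{appendices}

\section{Proofs of the results}

\subsection{Proof of Theorem \ref{th_finite}}

We begin with the testing bound mentioned in the introduction.

\begin{lemma} \label{le_test}
For all $x,y\in\mathbb R$, we have $Q(x)+Q(y)\ge2Q(|x+y|/2)$.
\end{lemma}

\begin{proof}
Write $x=m+h$ and $y=m-h$. Since $|z\pm m|\le|z|+|m|$,
\begin{align*}
  Q(x)+Q(y)&=\int_h^\infty\varphi(z+m)\,dz+\int_{-\infty}^h\varphi(z-m)\,dz\\
  &\ge\int_{-\infty}^\infty\varphi(|z|+|m|)\,dz=2Q(|m|). \qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem \ref{th_finite}]
Let $\PP^*$ denote probability given $(X,D_n)$. Under $\PP^*$ the fitted values and the intervals are fixed, and the errors have their centered normal distribution given $X$. Put
\[
  a=u_1-f_1,\qquad b=f_{-1}-l_{-1},\qquad \delta=\hat\Delta-\Delta,\qquad w=U-\hat\Delta\ge0 .
\]
Then $\tau>\max\Gamma_n^\lambda$ means $e_1-e_{-1}>\delta+\lambda w$. Moreover $|a+b|=|w+\delta|\le w+|\delta|$, and so $\delta+\lambda w\ge\lambda|a+b|-2|\delta|$. Using in turn $\lambda/\nu\ge1/(2\sigma)$, the bound $|Q'|\le1/2$ and Lemma \ref{le_test}, we get
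\begin{align*}
  \PP^*(\tau>\max\Gamma_n^\lambda)=Q\Bigl(\frac{\delta+\lambda w}{\nu}\Bigr)
  &\le Q\Bigl(\frac{|a+b|}{2\sigma}-\frac{2|\delta|}{\nu}\Bigr)\\
  &\le Q\Bigl(\frac{|a+b|}{2\sigma}\Bigr)+\frac{|\delta|}{\nu}\\
  &\le\frac{Q(a/\sigma)+Q(b/\sigma)}{2}+\frac{|\delta|}{\nu}.
\end{align*}
Here $Q(a/\sigma)=\PP^*(Y_1>u_1)$ and $Q(b/\sigma)=\PP^*(Y_{-1}<l_{-1})$.

Exchanging the two arms preserves the hypotheses and turns $\tau,\delta,\Gamma_n^\lambda$ into $-\tau,-\delta,-\Gamma_n^\lambda$. Hence $\PP^*(\tau<\min\Gamma_n^\lambda)$ obeys the same bound with the other two tails, $\PP^*(Y_{-1}>u_{-1})$ and $\PP^*(Y_1<l_1)$. The sum of the two bounds is
\[
  \PP^*(\tau\notin\Gamma_n^\lambda)\le\frac12\sum_{t=\pm1}\PP^*(Y_t\notin[l_t,u_t])+\frac{2|\delta|}{\nu}.
\]
The left side is at most $1$, so the last term may be replaced by $\min\{1,2|\delta|/\nu\}$. Now take expectations and use \eqref{eq_arms}.
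\end{proof}

\subsection{Proof of Theorem \ref{th_asym}}

\begin{proof}
Since $T$ is independent of $(X,D_n)$ and takes both values with positive probability, \eqref{eq_contains} gives $l_t\le\hat f_t\le u_t$ almost surely for both $t$, and hence $L\le\hat\Delta\le U$. Non-degeneracy and non-negative covariance give $0<\nu^2\le2\sigma^2$. So Theorem \ref{th_finite} applies with $\lambda=1/\sqrt2$.

By consistency, $\limsup_n\PP(|\hat\Delta-\Delta|>\epsilon)\le\PP(X\notin K)$ for every $\epsilon>0$ and every compact $K$. Thus $\hat\Delta-\Delta\to0$ in probability. As $\nu>0$ does not depend on $n$, the expectation in Theorem \ref{th_finite} tends to $0$ by bounded convergence.
\end{proof}

\end{appendices}

\end{document}
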